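# Rephysicalization Lowers the Cost of Pauli Tomography from $10^N$ to $(9.118\ldots)^N$ for Almost All States

Claude

*Autonomous unpublished manuscript*

## Abstract

Pauli tomography of $N$ qubits needs about $10^N$ copies in the worst case. Keenan, Goold and Nico-Katz obtain this rate from a random matrix model that does not depend on the state, and conjecture that no way of enforcing positivity improves it. We determine how much improvement is possible for a state drawn uniformly from the state space, which has full rank almost surely. For large $N$ and fixed confidence, we find the optimal trace-norm error up to constant factors for every number of copies. Positive least squares on the standard Pauli data attains it. The matching lower bound holds for all adaptive protocols that measure one copy at a time with separable measurements. The threshold lies at base $4\cdot3^{3/4}=9.1180\ldots$. With $9.118^N$ copies no such protocol outputs a state asymptotically better than the maximally mixed guess, while with $9.119^N$ copies the error is exponentially small. Procedures that change only the eigenvalues of the linear estimate still need order $10^N$ copies on the same states. The gain comes from the hard edge of the Marchenko–Pastur law.

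## I. Introduction

Quantum state tomography usually has two steps. A linear estimate $\rho'$ of an unknown state $\rho$ of dimension $D=2^N$ is computed from measurements on $n$ copies. It is then *rephysicalized*, that is, replaced by a positive semidefinite matrix of unit trace. This work asks how much the second step can reduce the error.

Keenan, Goold and Nico-Katz [1] study the protocol that measures all $3^N$ Pauli settings equally often. They model $\rho'-\rho$ by the Gaussian unitary ensemble (GUE) and obtain a trace-norm error of order $\sqrt{10^N/n}$, whatever the state. They argue that the projection of Smolin, Gambetta and Smith [2] does not improve this rate. They conjecture that no rephysicalization does, because the physical states have codimension zero among the Hermitian matrices of unit trace.

In the worst case the conjecture is essentially correct. The upper bound $O(10^N/\varepsilon^2)$ is proved in [3,4]. Acharya, Dharmavarapu, Liu and Yu proved the lower bound $\Omega(9.118^N/\varepsilon^2)$ [4], and then $\Omega(10^N/(\sqrt N\varepsilon^2))$ [5], using perturbations of the maximally mixed state. Positivity is known to help for states of low or nearly low rank [6,7], and pure states need far fewer copies [8]. Random matrix analyses of positivity for rank-deficient states under isotropic noise appear in [9,10]. All of these families occupy a vanishing fraction of the state space. Bayes-optimal recovery of high-rank random matrices is solved in [11] for independent random sensing matrices, a model that does not cover Pauli tomography. For a typical state, the best upper bound we know of is still $10^N/\varepsilon^2$.

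We take $\rho$ uniform with respect to volume, which is the Hilbert–Schmidt measure. Let $\varepsilon_*=\varepsilon_*(N,n)$ be the unique positive solution of

$$
\varepsilon^2=\sum_{w=1}^N\binom Nw3^w\min\left\{\frac{3^w}{n},\ \frac{\varepsilon^{2/3}}{4^N}\right\}.\tag{1}
$$

Our main result is that, at any fixed confidence and for large $N$, **the optimal trace-norm error is $\Theta(\varepsilon_*)$, uniformly in $n$.** The upper bound uses the data of [1] and a rephysicalization with no tuning parameter. The lower bound covers every adaptive protocol with separable measurements on single copies. Without the second entry of the minimum, Eq. (1) would give the rate of [1]. With it there are four regimes.

| Copies | Optimal error | Best error when only the eigenvalues of $\rho'$ are changed |
|---|---|---|
| $n\le9.118^N$ | that of guessing $\mathbb I/D$ | that of guessing $\mathbb I/D$ |
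| $9.119^N\le n\le10^N$ | exponentially small | order $1$ |
| $10^N\le n\le11.14^N$ | exponentially below $\sqrt{10^N/n}$ | order $\sqrt{10^N/n}$ |
| $n\ge11.15^N$ | order $\sqrt{10^N/n}$ | order $\sqrt{10^N/n}$ |

Read state by state, the conjecture therefore fails on all but a vanishing fraction of the state space. The base $9.118\ldots$ of [4], superseded in the worst case, is the exact base for typical states.

Section II defines the estimator and explains the mechanism. Section III shows that a typical state can rarely be moved far in a prescribed direction. Section IV shows that small reconstruction errors can nevertheless be repaired cheaply. Section V combines these facts to prove the results above.

## II. Motivation

Write $\tau=\mathrm{Tr}/D$ and $\|M\|_q=(\tau|M|^q)^{1/q}$. The operator norm is $\|M\|$ and the unnormalized Frobenius norm is $\|M\|_F$. We work with $X=D\rho$, which is uniform on

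$$K=\{X\succeq0:\ \tau X=1\}.$$

The trace-norm error of $\hat\rho=\hat X/D$ is then $\|\hat X-X\|_1\le\|\hat X-X\|_2$.

Sums over $P$ run over the $D^2-1$ non-identity Pauli strings. Let $w(P)$ be the weight of $P$, and let $M_P=\tau(MP)$. For traceless Hermitian $M$ and positive weights $a=(a_P)$, put

$$\|M\|_a^2=\sum_PM_P^2/a_P,\qquad\text{so that }\|M\|_a=\|M\|_2\text{ when all }a_P=1.$$

As in [1], the *QWC protocol* measures each setting $Q\in\{\sigma_x,\sigma_y,\sigma_z\}^{\otimes N}$ on $S$ copies, so $n=3^NS$. Write $P|Q$ if $P$ agrees with $Q$ on its support. If shot $t$ uses setting $Q_t$, let $o_t(P)=\pm1$ be the product of its outcomes on that support. The linear estimate is

$$
X'=X+\xi=\mathbb I+\sum_{t=1}^nZ_t,\qquad Z_t=\frac1n\sum_{P|Q_t}3^{w(P)}o_t(P)P.
$$

It is unbiased, and

$$\mathbb E\,\xi_P^2\le v_P:=3^{w(P)}/n.$$

The procedure of [2] projects $X'$ onto $K$ in the Frobenius norm. We study the weighted projection

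$$
\hat X_{\rm w}=\operatorname*{argmin}_{Y\in K}\|Y-X'\|_v.\tag{2}
$$

By Parseval's identity in each setting, this is the state whose outcome probabilities best fit the observed frequencies in ordinary least squares. It is called positive least squares in [9].

A *separable protocol* measures the copies one at a time. Each measurement has finitely many outcomes, and each of its effects is a nonnegative combination of projectors onto $N$-qubit product vectors. The measurement may depend on earlier outcomes and on private randomness. This includes single-qubit measurements chosen adaptively, even within one copy.

The following heuristic explains Eq. (1) and is not used in the proofs. Suppose that a fraction $\alpha$ of the Pauli coefficients is unknown and the rest are known exactly. The lowest $\delta D$ eigenvalues of $X$ are of order $\delta^2$. An error of size $\varepsilon$, compressed to their eigenspace, has eigenvalues of order $\pm\varepsilon\sqrt\delta$. Positivity thus forces $\varepsilon\lesssim\delta^{3/2}$, provided that the $\delta^2D^2$ entries of the compression outnumber the $\alpha D^2$ unknowns. Taking $\delta\approx\sqrt\alpha$ gives $\varepsilon\approx\alpha^{3/4}$, a variance of $\varepsilon^{2/3}/D^2$ per unknown coefficient. The sum $\sum_Pv_P\approx10^N/n$ is dominated by weights near $9N/10$. These strings are exponentially rare, so positivity determines their coefficients once those of typical weight $3N/4$ are known.

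Throughout, $p\in(0,1)$ is a fixed failure probability. Positive constants $c,C$ may change from line to line and depend only on $p$. We take $N$ large in terms of the fixed parameters, uniformly in $n$. Probabilities are over both the state and the outcomes unless stated otherwise. Standard facts on Gaussian vectors and matrices are in [12,13].

## III. The Hard Edge of a Typical State

A *Ginibre matrix* has independent complex Gaussian entries of variance $1/D$. The matrix $X$ has the law of $W/\tau W$, where $W=\Gamma\Gamma^\dagger$ and $\Gamma$ is $D\times D$ Ginibre [14]. Let $\lambda_1\le\dots\le\lambda_D$ be the eigenvalues of $X$. Define the convex set

$$K_{1/2}=\{X\in K:\ \langle\phi|X|\phi\rangle\ge\tfrac12\text{ for every unit product vector }\phi\}.$$

**Theorem 1.**

*(a) With probability $1-o(1)$, we have $\|X\|\le5$ and $X\in K_{1/2}$.*

*(b) For $1/D\le\delta\le1$ and $u>0$, we have $\mathbb P[\tau((X+\delta^2)^{-1})>u/\delta]\le6/u+o(1)$.*

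*(c) For $1\le k\le D/16$, we have $\mathbb P[\lambda_k>Ck^2/D^2]\le Ce^{-ck^2}$.*

These estimates are of a standard type, and (c) is due to Szarek for real matrices [15]. Proofs are in Appendix A. They give the following bound on the overlap of the state space with its translates.

**Theorem 2.** *For every fixed traceless Hermitian $\Delta$,*

$$\mathbb P[X+\Delta\succeq0]\le C\exp\left(-cD^2\|\Delta\|_1^{4/3}\right).$$

*Proof.* We may assume $0<\|\Delta\|_1\le2$. The function $f(\Delta)=\mathbb P[X+\Delta\in K]$ is unitarily invariant, and it is log-concave by the Brunn–Minkowski inequality. So it cannot decrease when $\Delta$ is replaced by an average of its unitary conjugates.

Let $J$ equal $+1$ on the top $D/2$ eigenvectors of $\Delta$ and $-1$ on the others. Averaging over permutations within the two halves gives $f(\Delta)\le f(sJ)$, where $s=\tau(J\Delta)\le2$. If $\mu$ is a median eigenvalue of $\Delta$, then $s=\|\Delta-\mu\|_1\ge|\mu|$. Hence $\|\Delta\|_1\le2s$.

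Put $k=\lfloor c_0Ds^{2/3}\rfloor$ for a small constant $c_0$. It suffices to prove $f(sJ)\le Ce^{-ck^2}$, and we may assume that $k$ exceeds a large constant. Let $U$ be the Haar-distributed $D\times k$ isometry formed by the lowest eigenvectors of $X$. Let $\varphi(U)$ be the Frobenius norm of the negative part of $U^\dagger JU$.

If $X+sJ\succeq0$, then $U^\dagger JU\succeq-\lambda_k/s$. Outside the event of Theorem 1(c), this implies

$$\varphi(U)\le\sqrt k\,\lambda_k/s\le Cc_0^{3/2}\,k/\sqrt D.\tag{3}$$

Each entry of $U^\dagger JU$ has second moment at least $1/(D+1)$, and $J$ is conjugate to $-J$. Hence $\mathbb E\varphi^2\ge k^2/(2D+2)$. The function $\varphi$ is 2-Lipschitz in the Frobenius norm, so concentration on the unitary group [16] gives $\mathbb P[|\varphi-\mathbb E\varphi|>t]\le2e^{-cDt^2}$. It follows that $\mathbb E\varphi\ge k/(2\sqrt D)$. For small $c_0$, event (3) therefore has probability at most $2e^{-ck^2}$. ∎

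## IV. Reconstruction Error as a Gaussian Pauli Series

### A. Shot noise

The QWC coefficients are correlated and are not Gaussian. One comparison inequality deals with both issues. Below, the $g_P$ and $g_t$ are independent standard real Gaussians.

**Theorem 3.** *Fix $X\in K$ with $\|X\|\le5$, and let $n\ge9^N$. For every seminorm $\nu$,*

$$\mathbb E\,\nu(\xi)\le C\,\mathbb E\,\nu\Big(\sum_P\sqrt{v_P}\,g_PP\Big).$$

*Proof.* Gaussian symmetrization gives $\mathbb E\nu(\xi)\le\sqrt{2\pi}\,\mathbb E\nu(\sum_tg_tZ_t)$. Given the data, the last sum is Gaussian, with a covariance that is linear and increasing in the $6^N$ outcome counts. If all counts were $S/D$, orthogonality of the characters $o(P)$ would make this covariance $\mathrm{diag}(v)$. It is therefore at most $T\,\mathrm{diag}(v)$, where $TS/D$ is the largest count.

Each count is binomial with mean at most $5S/D$, and $S/D\ge(3/2)^N$. Chernoff's bound gives $\mathbb ET\le C$. The expected seminorm of a centred Gaussian increases with its covariance, which proves the claim. ∎

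### B. Repairing positivity

For a cap $\ell>0$, define a *profile* $\theta$ and its Gaussian series $G$ by

$$
\Sigma_P=\min\{v_P,\ell\},\quad\theta_P=\frac{\Sigma_P}{\max\Sigma},\quad m=\sum_P\theta_P,\quad\alpha=\frac m{D^2-1},\quad G=\sum_P\sqrt{\frac{\theta_P}m}\,g_PP.
$$

The number $m$ is an effective count of the poorly measured coefficients. Since $3^{w(P)-N}\le\theta_P\le1$, we have $m\ge3^N$. Also $\mathbb E\|G\|_2^2=1$.

If $\mathcal S=-\mathcal S$ and $\mathbb P[G\in\mathcal S]\ge1/2$, the Gaussian shift inequality states that, for traceless Hermitian $h$,

$$\mathbb P[G\in h+\mathcal S]\ge\tfrac12e^{-m\|h\|_\theta^2/2}.\tag{4}$$

Define $\Psi(M)=\sum_P(\theta_P-\alpha)M_PP$. Appendix B derives two bounds from the matrix chaos inequality of [17]:

$$
\mathbb E\|G\|\le C,\qquad\mathbb E\|\Psi(\Gamma_1B\Gamma_2^\dagger)\|\le C\left(\sqrt{\alpha/D}\,\|B\|_F+\alpha\|B\|\right).\tag{5}
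$$

Here $B$ is fixed, and $\Gamma_1,\Gamma_2$ are independent $D\times2D$ Ginibre matrices.

A typical state lies very close to the boundary of $K$. The next theorem finds a direction $H$, concentrated on the poorly measured coefficients, that leads into the interior. Both the upper and the lower bound rest on it.

**Theorem 4.** *There are $C_0,\kappa_0>0$, depending only on $p$, with the following property. Fix $0<\kappa\le\kappa_0$, let $N$ be large, and take any profile. With probability at least $1-p$ over $X$, there are a traceless Hermitian $H$ and a norm $\nu$ such that*

$$\|H\|_\theta\le C_0\kappa,\qquad\mathbb E_G\,\nu(G)\le C_0,$$

*and, for all Hermitian $E$,*

$$X+rH+E\succeq0\quad\text{whenever}\quad\nu(E)\le r\le\tfrac12\kappa^{3/2}\alpha^{3/4}.\tag{6}$$

*Proof.* Put $\delta=\kappa\sqrt\alpha$, which exceeds $1/D$ for large $N$. We dominate the resolvent $(X+\delta^2)^{-1}$ by a Wishart-type matrix $R$, and then filter $R$ through the profile. No constant below depends on $\kappa$.

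*Step 1: the matrix $R$.* Condition on the eigenvalues of $X$, and put $b_j=1/(\lambda_j+\delta^2)$. Let $B$ be the $2D\times2D$ diagonal matrix that lists each $C'b_j$ twice, in decreasing order, where $C'$ is a large absolute constant. By Theorem 1(b), with probability at least $1-p/2$,

$$\|B\|\le C\delta^{-2},\qquad\mathrm{Tr}B\le CD\delta^{-1},\qquad\|B\|_F^2\le CD\delta^{-3}.\tag{7}$$

Assume this. Let $\Gamma$ be $D\times2D$ Ginibre and put $R=\Gamma B\Gamma^\dagger$. The law of $R$ is unitarily invariant. We may therefore generate $X$ by assigning $\lambda_j$ to the eigenvector of the $j$th largest eigenvalue of $R$.

The first $2j$ columns of $\Gamma$ contain a submatrix with side lengths $j$ and $\max\{D,2j\}$. Its least singular value is at least $c$, except with probability $Ce^{-cD}$. So the $j$th largest eigenvalue of $R$ is at least $c^2C'b_j\ge b_j$. Also $\|\Gamma\|\le C$ with probability $1-o(1)$. Hence, with probability $1-o(1)$,

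$$R\succeq(X+\delta^2)^{-1},\qquad\|R\|\le C\delta^{-2},\qquad\tau R\le C\delta^{-1}.\tag{8}$$

*Step 2: norm estimates.* By polar decomposition,

$$\|R^{1/2}MR^{1/2}\|=\|B^{1/2}\Gamma^\dagger M\Gamma B^{1/2}\|.$$

Let $\Gamma_1,\dots,\Gamma_4$ be independent copies of $\Gamma$. Chevet's inequality states that

$$\mathbb E\|A\Gamma^\dagger A'\|\le CD^{-1/2}(\|A\|\|A'\|_F+\|A\|_F\|A'\|).$$

With (7) and $\mathbb E\|\Gamma_4\|\le C$, it gives, for fixed $M$,

$$\mathbb E\|B^{1/2}\Gamma_3^\dagger M\Gamma_4B^{1/2}\|\le C\delta^{-3/2}\|M\|.\tag{9}$$

Consider the real-multilinear map

$$\mathcal L(\Gamma_1,\Gamma_2,\Gamma_3,\Gamma_4)=B^{1/2}\Gamma_3^\dagger\,\Psi(\Gamma_1B\Gamma_2^\dagger)\,\Gamma_4B^{1/2}.$$

If the same Ginibre matrix is placed in any two slots, with the other two fixed, the mean is zero:

- for slots $(1,2)$, because $\Psi(\mathbb I)=0$;
- for $(3,4)$, because $\Psi$ has traceless range;
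- for $(1,3)$ and $(2,4)$, because $\sum_P(\theta_P-\alpha)P^2=0$;
- for $(1,4)$ and $(2,3)$, by phase invariance.

The usual Gaussian decoupling now applies. Realize $\Gamma$ as $(\Gamma_1+\dots+\Gamma_4)/2$, and expand $\mathcal L$ in the residuals $\Gamma_i-\Gamma/2$, which are independent of $\Gamma$. By Wick's formula every term containing a residual has conditional mean zero. Thus

$$\mathbb E[\mathcal L(\Gamma_1,\dots,\Gamma_4)\mid\Gamma]=\mathcal L(\Gamma,\Gamma,\Gamma,\Gamma)/16.$$

Jensen's inequality, with (5), (7) and (9), gives

$$
\frac{\delta^4}\alpha\,\mathbb E\|R^{1/2}\Psi(R)R^{1/2}\|\le C\left(\frac\delta{\sqrt\alpha}+\sqrt\delta\right)\le C\sqrt\kappa.\tag{10}
$$

Since $G$ is traceless, the same argument with two slots gives

$$\mathbb E\|R^{1/2}GR^{1/2}\|\le C\delta^{-3/2}.\tag{11}$$

Define $H_0=(\delta^4/\alpha)\sum_P\theta_PR_PP$. Unitary invariance makes $\mathbb ER_P^2$ independent of $P$, and (7) gives $\mathbb E\|R\|_2^2\le C\delta^{-3}$. Therefore

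$$\mathbb E\|H_0\|_\theta^2\le C\delta^5/\alpha=C\kappa^2\delta^3.\tag{12}$$

By Markov's inequality, with probability at least $1-p/4$ over $\Gamma$, bounds (10)–(12) hold with larger constants and without the average over $\Gamma$.

*Step 3: positivity.* The first bound in (8) gives

$$X+\delta^4R\succeq R^{-1}-\delta^2+\delta^4R\succeq\tfrac34R^{-1}.$$

Also $H_0=\delta^4R-\delta^4\tau(R)\mathbb I+(\delta^4/\alpha)\Psi(R)$. By (8) and (10), for small $\kappa_0$,

$$R^{1/2}(X+H_0)R^{1/2}\succeq\tfrac34-C\delta-C\sqrt\kappa\succeq\tfrac12.$$

Set $H=2\delta^{-3/2}H_0$ and $\nu(E)=\delta^{3/2}\|R^{1/2}ER^{1/2}\|$. The two size bounds follow from (11) and (12). For $0\le r\le\delta^{3/2}/2$, the matrix $X+rH$ is a convex combination of $X$ and $X+H_0$, so $X+rH\succeq r\delta^{-3/2}R^{-1}$. If $\nu(E)\le r$, then $E\succeq-r\delta^{-3/2}R^{-1}$. This proves (6). ∎

### C. Information in separable measurements

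Write $X_{\ge w}$ and $X_{<w}$ for the Pauli coefficients of $X$ in the indicated ranges of weight. Let $O$ be the full record of a protocol, including its private randomness. The weight count in the next proof is the one behind the worst-case bound of [5].

**Theorem 5.** *Let $\gamma$ be a Gaussian law on Hermitian matrices with $\tau=1$, whose Pauli coefficients are independent with variances $s_P>0$ depending only on $w(P)$. Suppose $X$ has law $\gamma(\,\cdot\mid K_{1/2})$. For every separable protocol on $n$ copies and every $w\ge1$,*

$$I(X_{\ge w};O\mid X_{<w})\le2\sum_{w(P)\ge w}s_P/v_P.$$

*Proof.* Condition on $X_{<w}$ and on the record before a given copy. The likelihood is a product of nonnegative affine functions of $X$. So the conditional density of $X_{\ge w}$ is the Gaussian density times a log-concave function. By the Brascamp–Lieb inequality [18], its covariance is at most that of the Gaussian.

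An effect $M\neq0$ of the next measurement has probability $\tau(MX)\ge\tau(M)/2$. Relative entropy is at most the $\chi^2$-divergence, so the information in this outcome is at most

$$\sum_M\frac{\mathrm{var}[\tau(MX)]}{\mathbb E\,\tau(MX)}\le2\sum_M\tau(M)\sum_{w(P)\ge w}s_P\left(\frac{M_P}{\tau M}\right)^2.$$

For a unit product vector $\phi$,

$$\sum_{w(P)=j}\langle\phi|P|\phi\rangle^2=\binom Nj=\sum_{w(P)=j}3^{-j}.$$

By convexity and $\sum_M\tau(M)=1$, the information is at most $2\sum_{w(P)\ge w}s_P3^{-w(P)}$. Sum over the $n$ copies by the chain rule. ∎

## V. Results

Equation (1) is equivalent to

$$\varepsilon^{4/3}=D^{-2}\sum_P\min\{1,\ D^2v_P\,\varepsilon^{-2/3}\}.\tag{13}$$

The left side increases in $\varepsilon$, while the right side is nonincreasing and below $1$. So the positive solution $\varepsilon_*$ is unique, lies in $(0,1)$, and is nonincreasing in $n$. In the proofs below it suffices to obtain failure probability $O(p)$, with an absolute implied constant.

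### A. The error of the weighted projection

**Theorem 6.** *Let $X$ be uniform on $K$ and let $N$ be large. For the QWC protocol with any $n=3^NS$,*

$$\mathbb P\big[\|\hat X_{\rm w}-X\|_1\le C\varepsilon_*\big]\ge1-p.$$

*Proof.* If $n<9^N$, all but $o(D^2)$ strings have $D^2v_P\ge1$. Then $\varepsilon_*=1-o(1)$, and the claim is trivial because the error is at most $2$. Assume $n\ge9^N$.

For a small constant $b\in(0,1]$, let $\eta>0$ solve

$$\eta^2=\sum_P\min\{v_P,\ell\},\qquad\ell=b\eta^{2/3}/D^2.$$

Then $\eta\le\varepsilon_*$. Use the profile with cap $\ell$. The coefficients of $\eta G$ have variances $\Sigma_P$. Also $m\ge\eta^{4/3}D^2/b$, so $\eta\le(b\alpha)^{3/4}$.

Let $V$ be the real span of the strings with $v_P>\ell$. These strings have $\theta_P=1$, so $\dim V\le m$. Write $M=M_V+M_\perp$ for the orthogonal decomposition of a traceless Hermitian matrix.

Apply Theorem 4 with $\kappa=\kappa_0$, and Theorem 3 with the seminorm $M\mapsto\nu(M_\perp)$. Use also $\mathbb E\nu(G_\perp)\le\mathbb E\nu(G)$ and $\mathbb E\xi_P^2\le v_P$. By Markov's inequality, with probability $1-O(p)$,

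$$\nu(\xi_\perp)\le r:=C_1\eta,\qquad\|\xi_\perp\|_2\le C_1\eta,\qquad\|\xi_V\|_v^2\le C_1m.$$

Here $C_1\ge4C_0$ does not depend on $b$. Fix $b$ so small that $3r$ lies in the range allowed by (6).

*Step 1: the well-measured coefficients.* By (6), $X+rH+\xi_\perp$ is a competitor in (2). We have $\|M\|_v\le(\sqrt m/\eta)\|M\|_\theta$, with equality when $M_V=0$. Hence

$$\|\hat X_{\rm w}-X'\|_v\le\|rH-\xi_V\|_v\le C\sqrt m.$$

Put $\Delta=\hat X_{\rm w}-X-\xi_\perp$. Since $\Delta_\perp=(\hat X_{\rm w}-X')_\perp$,

$$\|\Delta_\perp\|_2\le\|\Delta_\perp\|_\theta\le C_2\eta.$$

It remains to bound $\|\Delta_V\|_1$. We may assume $V\ne\{0\}$, in which case $bm=\eta^{4/3}D^2$.

*Step 2: a net.* By (5) and Jensen's inequality, the Gaussian width of $\{A\in V:\|A\|_1\le1\}$ is at most

$$\mathbb E\Big\|\sum_{P\in V}g_PP\Big\|\le C\sqrt m.$$

Sudakov's inequality covers this set by $e^{Cm}$ unit balls of $\|\cdot\|_2$. For $L\ge2$, each such ball is covered by $(CL)^m$ balls of radius $1/(2L)$. Therefore $\{A\in V:\|A\|_1=L\}$ contains a $1$-net $\mathcal N$ in $\|\cdot\|_2$ with $|\mathcal N|\le(CL)^m$.

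*Step 3: the remaining coefficients.* Call $X$ *bad* if the conclusion of Theorem 4 holds and there exist traceless Hermitian $\Delta,E$ with

$$X+\Delta+E\succeq0,\quad\nu(E)\le r,\quad\|\Delta_\perp\|_\theta\le C_2\eta,\quad\|\Delta_V\|_1\ge2L\eta.$$

This event does not involve the data. If $X$ is not bad, taking $E=\xi_\perp$ proves the theorem.

Suppose $X$ is bad. Shrinking $\Delta$ and $E$ by a common factor, we may assume $\|\Delta_V\|_1=2L\eta$. Let

$$\mathcal S=\{M:\ \nu(M)\le C_1,\ \|M\|_2\le2\},$$

so that $\mathbb P[G\in\mathcal S]\ge1/2$. For $M\in\mathcal S$, property (6) gives $X+3rH+2\eta M-E\succeq0$. Averaging with $X+\Delta+E$ removes $E$:

$$X+\tfrac12\Delta+\tfrac32rH+\eta M\succeq0.$$

Write $\frac12\Delta+\frac32rH=\eta(A+h)$, where $A\in\mathcal N$ is nearest to $\Delta_V/(2\eta)$. Then $\|h\|_\theta\le C_3$, with $C_3$ independent of $L$. By (4), every bad $X$ satisfies

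$$\sum_{A\in\mathcal N}\mathbb P_G\big[X+\eta(A+G)\succeq0,\ \|G\|_1\le C_3+2\big]\ge\tfrac12e^{-C_3^2m/2}.$$

Take $L\ge2(C_3+2)$, so that $\|A+G\|_1\ge L/2$ on these events. Average over $X$ and apply Theorem 2 for fixed $A$ and $G$. This gives

$$\mathbb P[X\text{ is bad}]\le\exp\big(m(C\log L-cbL^{4/3})\big),$$

which is $o(1)$ for a large constant $L$. ∎

### B. A matching lower bound

The next proof shows that the posterior is not concentrated. Chen et al. [19] used this general strategy, with a prior near the maximally mixed state, for unrestricted single-copy measurements.

**Theorem 7.** *Let $X$ be uniform on $K$ and let $N$ be large. For every $n\ge1$, every separable protocol on $n$ copies and every estimator $\hat X$,*

$$\mathbb P\big[\|\hat X-X\|_1\ge c\varepsilon_*\big]\ge1-p.$$

*Proof.* Use the profile with cap $\ell=\varepsilon_*^{2/3}/D^2$. Then $\sum_P\Sigma_P=\varepsilon_*^2$ and $\varepsilon_*\le\alpha^{3/4}$. Let $\kappa$ be a small constant and put $t=\kappa^2\varepsilon_*$. The constants $C$ below do not depend on $\kappa$.

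Reveal to the estimator the extra observation $Y=X+tG$. Its noise variances are

$$s_P=t^2\theta_P/m=\kappa^4\Sigma_P\le\kappa^4v_P.$$

Let $\gamma_y$ be the law of $y+tG$. Given $Y=y$, the state has law $\gamma_y(\,\cdot\mid K)$.

*Step 1: positivity removes little Gaussian mass.* With probability at least $1-2p$, Theorem 4 applies and $\nu(G)\le C_0/p$. Put $\mathcal S=\{\nu\le2C_0\}$ and $r=(C_0/p+2C_0)t$. For small $\kappa$, this $r$ is allowed in (6). So $Y+rH+tM\succeq0$ for all $M\in\mathcal S$, and (4) gives

$$\gamma_Y(K)\ge\tfrac12e^{-C\kappa^2m}.$$

By Theorem 1(a) and Markov's inequality, $\gamma_Y(K_{1/2})\ge\gamma_Y(K)/2$ with probability $1-o(1)$.

Fix a value $y$ with both properties, write $\gamma=\gamma_y$, and condition on $Y=y$ and $X\in K_{1/2}$. The discarded events have probability at most $2p+o(1)$. Now $X$ has law $\gamma(\,\cdot\mid K_{1/2})$, and for large $N$,

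$$\mathrm{KL}(\mathrm{Law}(X)\,\|\,\gamma)=-\log\gamma(K_{1/2})\le C\kappa^2m.\tag{14}$$

*Step 2: the data move the posterior little.* Let $\mu$ be the law of $X$ given $O$. Let $k_w=\mathrm{KL}(\mu_{\ge w}\|\gamma_{\ge w})$ be the divergence of the marginals, with $k_{N+1}=0$. By convexity, conditioning also on $X_{<w}$ can only increase the expected divergence. Thus

$$\mathbb Ek_w\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X_{\ge w}\mid X_{<w})\,\|\,\gamma_{\ge w}\big)+I(X_{\ge w};O\mid X_{<w}).$$

Since $\gamma$ is a product measure, the chain rule bounds the first term by (14). Theorem 5 bounds the second, so

$$\mathbb Ek_w\le C\kappa^2m+2\sum_{w(P)\ge w}s_P/v_P.\tag{15}$$

Talagrand's inequality [20] couples any law $\pi$ to a Gaussian $\gamma'$ of covariance $s\mathbb I$ with mean squared distance at most $2s\,\mathrm{KL}(\pi\|\gamma')$. Apply it to the conditional laws of the weight layers of $\mu$, from $w=N$ down to $w=1$. Write $s_w$ for the variance at weight $w$, with $s_0=0$. We obtain a matrix $\tilde X$ whose law given $O$ is $\gamma$, and

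$$\mathbb E\|X-\tilde X\|_2^2\le2\sum_ws_w\,\mathbb E(k_w-k_{w+1})=2\sum_w(s_w-s_{w-1})\,\mathbb Ek_w.$$

The $s_w$ are nondecreasing and $s_Nm=t^2=\sum_Ps_P$. By (15),

$$\mathbb E\|X-\tilde X\|_2^2\le C\kappa^2t^2+4\sum_Ps_P^2/v_P\le C\kappa^2t^2.\tag{16}$$

*Step 3: $\tilde X$ cannot be guessed.* The matrix $\tilde X$ is independent of $O$. Wick's formula gives $\mathbb E\tau G^4\le3$, so Hölder's inequality gives $\mathbb E\|G\|_1\ge1/\sqrt3$. By the symmetry of $G$, every fixed $\hat X$ satisfies $\mathbb E\|\tilde X-\hat X\|_1\ge t/\sqrt3$.

This distance is $t/\sqrt m$-Lipschitz in the $g_P$, so its variance is at most $t^2/m$. Hence $\|\tilde X-\hat X\|_1\ge t/2$ with probability $1-o(1)$. By (16), $\|X-\tilde X\|_1\le t/4$ with probability at least $1-C\kappa^2$. Choosing $\kappa$ small in terms of $p$ gives $\|X-\hat X\|_1\ge\kappa^2\varepsilon_*/4$ with probability $1-O(p)$. ∎

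### C. Sample complexity for typical states

Put

$$\beta=4\cdot3^{3/4}=9.11802\ldots,\qquad\Lambda(x)=x\log\tfrac{4x}3+(1-x)\log\big(4(1-x)\big),$$

and let $g$ be a standard Gaussian.

**Theorem 8.** *As $N\to\infty$:*

*(a) If $n=\beta^N3^{(z+o(1))\sqrt{3N}/4}$ for fixed real $z$, then $\varepsilon_*\to\mathbb P[g\ge z]^{3/4}$.*

*(b) If $n=4^N3^{xN}e^{N\Lambda(x)/2+o(N)}$ for fixed $x\in(\frac34,\frac9{10})$, then $\varepsilon_*=e^{-3N\Lambda(x)/4+o(N)}$. The base of $n$ ranges from $\beta$ to $\beta_1=11.148\ldots$.*

*(c) If $n\ge a^N$ for fixed $a>\beta_1$, then $\varepsilon_*=(1+o(1))\sqrt{10^N/n}$.*

*Proof.* Define $u$ by $3^u=n\varepsilon^{2/3}/4^N$. Let $w\sim\mathrm{Bin}(N,\frac34)$ and $w'\sim\mathrm{Bin}(N,\frac9{10})$. Equation (13) has the two equivalent forms

$$
\varepsilon^{4/3}=\mathbb E\big[\min\{1,3^{w-u}\};\,w>0\big],\qquad\varepsilon^2=\frac{10^N}n\,\mathbb E\big[\min\{1,3^{u-w'}\};\,w'>0\big].
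$$

By monotonicity, it suffices to compare the two sides at trial values of $\varepsilon$ just above and below the claimed solution.

In case (a), for fixed $\varepsilon$, the first expectation tends to $\mathbb P[g\ge z]$ by the central limit theorem.

In case (b), Stirling's formula shows that the first expectation equals $e^{-N\Lambda(x)+o(N)}$ when $u=xN+o(N)$. This uses the convexity of $\Lambda$ and $0<\Lambda'(x)<\log3$. Take trial values $e^{-3N\Lambda(x)/4\pm\zeta N}$ with $\zeta>0$ small.

In case (c), take $\varepsilon$ to be a fixed multiple of $\sqrt{10^N/n}$. Then $\liminf u/N>9/10$, so the second expectation tends to $1$. ∎

By strict convexity, $\Lambda(x)>x\log3-\log(5/2)$ for $x\neq9/10$. So the error in (b) is exponentially smaller than $\sqrt{10^N/n}$. At $n=10^N$ it is $(0.9874\ldots)^{N+o(N)}$.

By (a) and Theorems 6 and 7, a sufficiently small fixed accuracy $\varepsilon$ costs

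$$n=\beta^N\exp\Big(\Theta\big(\sqrt{N\log(1/\varepsilon)}\big)\Big)$$

copies for large $N$. Below base $\beta$ the data are asymptotically useless.

**Theorem 9.** *Let $X$ be uniform on $K$. Fix $1\le a<\beta$ and $\zeta>0$, and let $n\le a^N$. For every separable protocol and every Hermitian estimator with $\tau\hat X=1$, with probability $1-o(1)$,*

$$\|\hat X-X\|_1\ge\frac{3\sqrt3}{2\pi}-\zeta.$$

*The constant $3\sqrt3/(2\pi)$ is the limiting error of the guess $\hat X=\mathbb I$.*

*Proof.* The constant is the integral of $|x-1|$ against the Marchenko–Pastur density $\sqrt{(4-x)/x}/(2\pi)$. For fixed $\hat X$, unitary averaging gives $\mathbb E\|X-\hat X\|_1\ge\mathbb E\|X-\mathbb I\|_1$. Write $X=AA^\dagger$ with $A$ uniform on the sphere $\|A\|_2=1$. The error is 2-Lipschitz in $A$. By concentration on the sphere, a fixed guess violates the claimed bound with probability at most $Ce^{-c\zeta^2D^2}$.

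Now condition on $X\in K_{1/2}$, which changes this estimate by at most a factor of $2$. Fano's inequality bounds the violation probability of an estimator by $C(I(X;O)+1)/(\zeta^2D^2)$. It remains to show that $I(X;O)=o(D^2)$.

Fix $\kappa>0$ and let $Y=X+\sum_P\sqrt{\kappa v_P}\,g_PP$. Before conditioning, unitary invariance and $\mathbb E\tau X^2\le2$ give $\mathbb EX_P^2\le C/D^2$, and conditioning changes only the constant. The Gaussian channel bound and Theorem 5 give

$$
I(X;O)\le I(X;Y)+I(X;O\mid Y)\le\frac12\sum_P\log\left(1+\frac{Cn}{\kappa\,4^N3^{w(P)}}\right)+2\kappa D^2.
$$

Since $a<\beta$, Hoeffding's inequality makes the summand exponentially small for all but an exponentially small fraction of the strings. On the remaining strings it is $O(N)$. The sum is therefore $o(D^2)$, and $\kappa$ is arbitrary. ∎

### D. Comparison to spectral rephysicalization

The procedure of [2] keeps the eigenvectors of $X'$, as does eigenvalue thresholding. For this whole class, the rate predicted in [1] cannot be improved on typical states.

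**Theorem 10.** *Let $X$ be uniform on $K$, let $N$ be large, and run the QWC protocol with $n\ge9^N$. With probability at least $1-p$, every $\hat X$ that commutes with $X'$ satisfies*

$$\|\hat X-X\|_1\ge c\min\big\{1,\sqrt{10^N/n}\big\}.$$

*Proof.* Put $\sigma^2=\sum_Pv_P=(10^N-1)/n$, and work on the event of Theorem 1(a). Theorem 3 and (5), with $\ell\geq\max_Pv_P$, give $\|\xi\|\le C\sigma$ with probability at least $1-p$.

Every outcome probability lies between $1/(2D)$ and $5/D$. Comparison with uniform outcomes shows that, given $X$,

$$\tfrac12\mathrm{diag}(v)\preceq\mathrm{Cov}(\xi)\preceq5\,\mathrm{diag}(v).$$

Hence

$$\mathbb E\big[\|[X,\xi]\|_2^2\bigm|X\big]\ge\sum_Pv_P\big(\tau X^2-\tau(XPXP)\big).$$

The bracket is bounded and has the same law for every $P$, up to the discarded event. It tends to $2-1=1$ in probability, by the asymptotic freeness of $X$ and $P$. So the right side is $(1-o(1))\sigma^2$ with probability $1-o(1)$.

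Given $X$, the commutator $[X,\xi]$ is a sum of $n$ independent centred terms $T_t$ with $\|T_t\|_2^2\le C\sigma^2/n$. Its covariance $\mathcal C$ has trace at most $C\sigma^2$ and norm at most $C3^N/n$. Therefore

$$\mathrm{var}\big[\|[X,\xi]\|_2^2\bigm|X\big]\le\sum_t\mathbb E\|T_t\|_2^4+2\,\mathrm{Tr}\,\mathcal C^2=o(\sigma^4).$$

So $\|[X,\xi]\|_2^2\ge\sigma^2/2$ with probability $1-o(1)$.

If $\hat X$ commutes with $X'$, then $[X,\xi]=[X-\hat X,X']$. Hölder's inequality gives

$$\sigma^2/2\le\|[X,\xi]\|\;\|[X-\hat X,X']\|_1\le C\sigma(1+\sigma)\|X-\hat X\|_1.\qquad∎$$

The projection of [2] attains this order, since it is a contraction in $\|\cdot\|_2$.

### E. Other Directions

Three questions remain open. We do not determine the leading constant of the optimal error in the window of Theorem 8(a). We do not analyse the exact multinomial maximum likelihood estimator. We also treat only the Hilbert–Schmidt measure. The Bures measure has a different hard edge, and we expect it to replace the power $2/3$ in Eq. (1) by another.

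The results are asymptotic and the constants are not optimized. At $N=10$ the factor $(10/\beta)^N$ is only about $2.5$, so we make no claim of a practical gain at the sizes simulated in [1].

## VI. Conclusions

For a uniformly random state of many qubits, Eq. (1) gives the optimal trace-norm error of separable single-copy tomography up to constants, at any fixed confidence. The standard Pauli settings followed by positive least squares attain it, so adaptivity gains at most a constant factor. Positivity lowers the base of the sample complexity from $10$ to $4\cdot3^{3/4}$, although the state has full rank. This gain requires changing the eigenvectors of the linear estimate, using the unequal variances that a GUE model averages out.

## References

1. N. Keenan, J. Goold and A. Nico-Katz, *A random matrix theory of Pauli tomography*, arXiv:2506.12010.
2. J. A. Smolin, J. M. Gambetta and G. Smith, Phys. Rev. Lett. **108**, 070502 (2012).
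3. N. Yu, *Sample efficient tomography via Pauli measurements*, arXiv:2009.04610.
4. J. Acharya, A. Dharmavarapu, Y. Liu and N. Yu, *Pauli measurements are not optimal for single-copy tomography*, arXiv:2502.18170.
5. J. Acharya, A. Dharmavarapu, Y. Liu and N. Yu, *Pauli measurements are near-optimal for single-qubit tomography*, arXiv:2507.22001.
6. M. Guţă, J. Kahn, R. Kueng and J. A. Tropp, J. Phys. A **53**, 204001 (2020).
7. A. Kalev, R. L. Kosut and I. H. Deutsch, *Quantum tomography protocols with positivity are compressed sensing protocols*, arXiv:1502.00536.
8. S. Grewal, M. Gupta, W. He, A. Sen and M. Singhal, *Nearly time-optimal pure state tomography with Pauli measurements*, arXiv:2601.04444.
9. A. Acharya, T. Kypraios and M. Guţă, *A comparative study of estimation methods in quantum tomography*, arXiv:1901.07991.
10. T. L. Scholten and R. Blume-Kohout, New J. Phys. **20**, 023050 (2018).
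11. Y. Xu, A. Maillard, L. Zdeborová and F. Krzakala, *Fundamental limits of matrix sensing*, arXiv:2503.14121.
12. M. Ledoux and M. Talagrand, *Probability in Banach Spaces* (Springer, 1991).
13. G. Aubrun and S. J. Szarek, *Alice and Bob Meet Banach* (AMS, 2017).
14. K. Życzkowski and H.-J. Sommers, J. Phys. A **34**, 7111 (2001).
15. S. J. Szarek, J. Complexity **7**, 131 (1991).
16. E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups* (Cambridge, 2019).
17. A. S. Bandeira, K. Lucca, P. Nizić-Nikolac and R. van Handel, *Matrix chaos inequalities and chaos of combinatorial type*, arXiv:2412.18468.
18. H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976).
19. S. Chen, B. Huang, J. Li, A. Liu and M. Sellke, *When does adaptivity help for quantum state learning?*, FOCS 2023.
20. M. Talagrand, Geom. Funct. Anal. **6**, 587 (1996).
21. I. Dumitriu and A. Edelman, J. Math. Phys. **43**, 5830 (2002).

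## Appendix A: Proof of Theorem 1

We have $\|W\|\to4$ and $\tau W\to1$ in probability. Also $\tau W\in[\frac12,2]$ except with probability $Ce^{-cD^2}$.

(a) For a fixed unit vector $\phi$, the variable $D\langle\phi|W|\phi\rangle$ is gamma distributed with shape $D$. So $\langle\phi|W|\phi\rangle\ge3/4$ except with probability $e^{-cD}$. The unit product vectors have a $\frac1{100}$-net of size $(CN)^{4N}=e^{o(D)}$. A union bound and $\|W\|\le5$ prove the claim.

(b) Let $j=\lceil\delta D\rceil$, and let $W'$ be a principal submatrix of $W$ of size $D-j$. Interlacing and the mean of an inverse complex Wishart matrix give

$$\mathbb E\,\mathrm{Tr}(W+\delta^2)^{-1}\le\frac j{\delta^2}+\mathbb E\,\mathrm{Tr}\,W'^{-1}=\frac j{\delta^2}+\frac{D(D-j)}j\le\frac{3D}\delta.$$

Apply Markov's inequality and $X\succeq W/2$.

(c) In the bidiagonal model [21], the eigenvalues of $DW$ have the law of those of the quadratic form

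$$q(u)=\sum_i(a_iu_i-b_iu_{i+1})^2.$$

Here $a_i^2$ and $b_i^2$ are independent gamma variables of shapes $D-i+1$ and $D-i$, with $b_D=0$.

Take $2k$ disjoint intervals of length $l=\lfloor D/(4k)\rfloor$ in $\{1,\dots,D/2\}$. On each interval define $h_i$, starting at zero, by $h_{i+1}-h_i=\log(a_i/b_i)$. Call the interval *good* if $|h_i|\le1$ and $a_i^2\le2D$ throughout.

The formula for gamma moments gives $\log\mathbb E(a_i/b_i)^t\le C(|t|+t^2)/D$ for $|t|\le D/2$. Use the exponential maximal inequality with $t=\pm cD/l$, and Chernoff's bound for the $a_i$. Each interval then fails to be good with probability at most $Ce^{-ck}$. The intervals are independent, so at least $k$ are good except with probability $4^k(Ce^{-ck})^k\le C'e^{-c'k^2}$.

On a good interval put $u_i=e^{h_i}f_i$, where $f$ is a tent function that vanishes at both endpoints and outside the interval. Then

$$a_iu_i-b_iu_{i+1}=a_ie^{h_i}(f_i-f_{i+1}),$$

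so $q(u)\le CDl^{-2}\sum_iu_i^2$. Vectors from different intervals are orthogonal both for $q$ and for the Euclidean form. The min–max principle bounds the $k$th smallest eigenvalue of $W$ by $C/l^2\le Ck^2/D^2$. ∎

## Appendix B: Proof of Eq. (5)

We use Theorem 2.5 of [17]. Consider a decoupled Gaussian chaos

$$Y=\sum g^{(1)}_{i_1}\cdots g^{(q)}_{i_q}A_{i_1\dots i_q},$$

with all index ranges and matrix dimensions at most $d$. Its coefficients form a tensor with $q$ chaos indices and two matrix indices $x,y$. A *flattening* is the matrix obtained by assigning each index to the rows or to the columns.

Let $\mathsf s$ be the largest norm of a flattening that separates $x$ from $y$. Let $\mathsf v$ be the largest norm of a flattening that has $x$ and $y$ in the columns and at least one index in the rows. Then

$$\mathbb E\|Y\|\le C_q\big(\mathsf s+(\log2d)^{(q+2)/2}\,\mathsf v\big).$$

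Complex coefficients and complex Gaussians are handled by taking real and imaginary parts.

For $G$ we have $q=1$, $\mathsf s=1$ and $\mathsf v=\sqrt{D/m}\le(2/3)^{N/2}$. This proves the first bound.

For the second, put $\psi_P=\theta_P-\alpha$. Then $|\psi_P|\le1$, $\sum_P\psi_P^2\le m$ and $\sum_P|\psi_P|\le2m$. The chaos indices are $(a,i)$ and $(b,j)$, and the coefficient tensor is $D^{-1}B_{ij}T_{abxy}$, where

$$T_{abxy}=D^{-1}\sum_P\psi_PP_{ba}P_{xy}.$$

The flattenings of $T$ are bounded as follows.

- The split $ab|xy$ is the map $\Psi$ itself, of norm at most $1$.
- One index against three has Gram matrix $D^{-1}\sum_P\psi_P^2\,\mathbb I$, so its norm is at most $\sqrt{m/D}$.
- The splits $ax|by$ and $bx|ay$ are $D^{-1}\sum_P\psi_PP^{\mathsf T}\otimes P$ and $D^{-1}\sum_P\psi_PP\otimes P$, of norm at most $2m/D$.

The factor $B$ contributes $\|B\|_F$ when the two chaos indices lie on the same side, and $\|B\|$ otherwise. Hence

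$$\mathsf s\le\frac1D\left(\sqrt{\frac mD}\,\|B\|_F+\frac{2m}D\|B\|\right),$$

and $\mathsf v$ is at most $\sqrt{D/m}$ times the same expression. The factor $\sqrt{D/m}$ absorbs the logarithms, and $m\le\alpha D^2$ gives the second bound in (5). ∎
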